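# Confidence Bounds for Every Horizon of a Markov Decision Process, and Landau's Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide confidence intervals must be to hold at all horizons of a time-homogeneous Markov decision process (MDP) at once. Suppose the MDP has $S$ states, $A$ actions, known rewards, and a known bound $B$ on the range of its values, such as the span of its optimal bias. Upper and lower estimates are obtained by adding $\pm\beta_k/\sqrt{n(s,a)}$ to the $k$th empirical Bellman update, where $n(s,a)$ is the sample count. We show that

$$\beta_k=B\sqrt{\tfrac12\ln\min\{k,\mathcal L(S)\}}+O\big(B\sqrt{\ln(SA/\delta)}\big)$$

suffices for confidence $1-\delta$. Here $\mathcal L(S)=e^{(1+o(1))\sqrt{S\ln S}}$ is the largest order of a permutation of $S$ objects. If the estimates must be valid for arbitrary, possibly very unequal, counts, then the leading term is asymptotically optimal among nondecreasing widths, including its constant. Unbounded horizons therefore cost a factor of order $(S\ln S)^{1/4}$, where the usual $\ell_1$ confidence sets pay $\sqrt S$. We also give matching sample complexity bounds, over all algorithms, for choosing a good first action at every horizon when only the first transition is unknown. The upper bounds rest on a structure theorem: up to error $\varepsilon B$, the whole course of value iteration consists of $O(S^{10}/\varepsilon^2)$ periodic pieces, whatever the transition probabilities.

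## 1. Introduction

A learner that discards actions, or decides when to stop, needs upper and lower estimates of the optimal values. In a time-homogeneous MDP the same samples serve every horizon, so the estimates should hold for all horizons together. Even-Dar, Mannor and Mansour (2006, Theorem 13) achieve this by running value iteration on the empirical model and adding $\pm\beta_k/\sqrt{n(s,a)}$ at step $k$, with

$$\beta_k=kR_{\max}\sqrt{\ln(cSAk^2/\delta)}.$$

The horizon enters this expression twice. The factor $kR_{\max}$ bounds the size of the values. It is well understood that only their span matters, and in a communicating MDP the span stays bounded as $k$ grows (Bartlett and Tewari, 2009; Jaksch et al., 2010). The term $\ln k$ comes from a union bound over horizons. We ask how much of this term is needed once the first factor has been reduced to a span-type bound $B$.

Two arguments are in common use. One applies a concentration inequality to each optimal value function up to horizon $H$, and pays $\ln H$ under the square root (for example, Azar et al., 2017). The other controls the whole transition vector in $\ell_1$, and pays $S$ (Weissman et al., 2003; Jaksch et al., 2010). We know of no general bound better than $\min\{\ln H,S\}$.

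Following a question of Jiang and Agarwal (2018), several works remove the horizon from episodic guarantees (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). They assume nonnegative rewards with a bounded total. The value functions are then bounded and increase with the horizon, so a few of them approximate all the others. A bound on the span gives no such monotonicity, since the relative values can oscillate forever.

The limiting form of these oscillations is classical. Value iteration is asymptotically periodic (Brown, 1965; Schweitzer and Federgruen, 1977), and the possible periods are the orders of permutations of the states (Akian and Gaubert, 2003). This does not yield a confidence bound. The transient before the periodic regime depends on the rewards and transition probabilities and can be arbitrarily long, and a confidence bound has to cover it as well.

We show that the transient multiplies the number of distinguishable value functions by only a polynomial. Consequently $\min\{\ln H,S\}$ can be replaced by a quantity of order

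$$\min\{\ln H,\ \sqrt{S\ln S}\,\},$$

and we construct an MDP on which nothing smaller works. The construction uses cycles of prime length, a familiar device for unary automata (Chrobak, 1986). Chatterjee and Ibsen-Jensen (2012) used it to force long periods in optimal finite-horizon policies.

**Overview of the paper**

Section 2 gives the model and the tools that we cite. Section 3 proves that value iteration is piecewise almost periodic (Theorem 4). Section 4 derives the confidence bounds (Theorem 8) and shows that their leading constant is optimal when the sample counts are unrestricted (Theorem 11). It then gives a lower bound for arbitrary algorithms, in a setting where only the first transition is unknown (Theorem 13). We also show that if every action has probability at least $\alpha$ of leaving the state unchanged, then all horizons together add only $O(\ln(S/\alpha))$ under the square root.

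## 2. Model and Preliminaries

### 2.1 Markov Decision Processes

An MDP has $S\ge2$ states, $A$ actions, known real rewards $r(s,a)$, and transition vectors $P_{s,a}$. We write $P_{s,a}v$ for the expectation of $v$ at the next state, and $\mathrm{sp}(v)=\max v-\min v$. The Bellman operator and the optimal values are

$$(Tv)(s)=\max_a\{r(s,a)+P_{s,a}v\},\qquad V^0=0,\qquad V^k=TV^{k-1},$$

and $Q^k(s,a)=r(s,a)+P_{s,a}V^{k-1}$. The operator $T$ is monotone and convex, and it commutes with adding a constant. For $\alpha>0$, the MDP is *$\alpha$-lazy* if $P_{s,a}(s)\ge\alpha$ for all $s,a$.

**Definition 1** *Let $B>0$ and $1\le H<\infty$. An MDP has* range $B$ up to horizon $H$ *if there are $g\in\mathbb R$ and $h\in\mathbb R^S$ such that $Th\le h+g$ and*

$$x_k:=V^k-kg-h\in[0,B]^S\qquad(0\le k\le H).$$

*For $H=\infty$ we require this up to every finite horizon.*

The next lemma relates the range to familiar quantities. Its first part covers all weakly communicating MDPs (Puterman, 1994). Its second part covers every MDP.

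**Lemma 2** *(i) If $Th=h+g$ and $\mathrm{sp}(h)\le B$, then the MDP has range $B$ up to horizon $\infty$.*

*(ii) If $\mathrm{sp}(V^k)\le D$ for all $k\le H$, then it has range $2D$ up to horizon $H$.*

**Proof** (i) Shift $h$ so that $\max h=0$, and apply $T^k$ to $h\le0\le h+B$.

(ii) We may take $H$ finite. Let $g$ be the minimum of $(\max V^j)/j$ over $1\le j\le H$, attained at $J$. Let $h_0=\frac1J\sum_{j<J}V^j$. By convexity,

$$Th_0\le h_0+V^J/J\le h_0+g.$$

Shift $h_0$ so that $0\le h_0\le D$. Then $V^k\le T^kh_0\le h_0+kg$. Also $V^k\ge\max V^k-D\ge kg-D$ for $k\le H$. Hence $V^k-kg-h_0\in[-2D,0]^S$, and we take $h=h_0-2D$. ■

### 2.2 Upper and Lower Estimates

For each pair $(s,a)$ we have $n(s,a)\ge1$ independent samples from $P_{s,a}$, with empirical distribution $\hat P_{s,a}$. The counts are fixed in advance; Remark 10 treats adaptive counts. Given *widths* $\beta_1,\beta_2,\ldots$, let $\overline V^0=0$ and

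$$\overline Q^k(s,a)=r(s,a)+\hat P_{s,a}\overline V^{k-1}+\frac{\beta_k}{\sqrt{n(s,a)}},\qquad \overline V^k(s)=\max_a\overline Q^k(s,a). \tag{1}$$

Define $\underline Q^k$ and $\underline V^k$ in the same way with $-\beta_k$. This is the recursion of Even-Dar et al. (2006), with known rewards and the horizon index shifted by one. Action $a$ is eliminated at state $s$ and horizon $k$ when $\overline Q^k(s,a)<\underline V^k(s)$.

### 2.3 Standard Bounds

Let $\hat P$ be the empirical distribution of $n$ samples from $P$, and fix $v$ with $\mathrm{sp}(v)\le B$. By Hoeffding (1963), each of the following holds with probability at least $1-\delta$:

$$|(\hat P-P)v|\le B\sqrt{\frac{\ln(2/\delta)}{2n}},\qquad \|\hat P-P\|_1\le\sqrt{\frac{2\ln(2^S/\delta)}{n}}. \tag{2}$$

The second follows from the first by a union bound over sign vectors.

*Landau's function* $\mathcal L(S)$ is the largest least common multiple of positive integers whose sum is at most $S$. Clearly $\mathcal L(S)\le2^S$. Landau (1903) proved that $\ln\mathcal L(S)\sim\sqrt{S\ln S}$. Throughout, for $1\le k\le\infty$,

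$$\Lambda_k=\ln\min\{k,\mathcal L(S)\}.$$

By the prime number theorem, the ratio of consecutive primes tends to one, and

$$\sum_{p\le y}\ln p\sim y,\qquad \sum_{p\le y}p\sim\frac{y^2}{2\ln y}. \tag{3}$$

For a power series $\varphi(z)=\sum_j\varphi_jz^j$ let $\|\varphi\|_1=\sum_j|\varphi_j|$. This norm is submultiplicative. The following bound is known; see Boyd and Doyle (1987) for a better constant.

**Lemma 3** *Let $\varphi$ be a quotient of polynomials of degree at most $N$, where $N\ge1$. If $|\varphi|\le M$ on the open unit disc, then $\|\varphi\|_1\le5NM$.*

**Proof** The function has no pole in the closed disc. Let $I=\int_0^{2\pi}|\varphi'(e^{it})|\,dt$. Spijker (1991) proved that $I\le2\pi NM$. Hardy's inequality (Duren, 1970), applied to $\varphi'$, gives $\sum_{j\ge1}|\varphi_j|\le I/2$. So $\|\varphi\|_1\le(1+\pi N)M$. ■

## 3. Piecewise Periodicity of Value Iteration

This section involves no sampling. In the following theorem the number of intervals does not depend on the horizon, the number of actions, the rewards or the transition probabilities.

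**Theorem 4** *Suppose an MDP has range $B$ up to a finite horizon $H$, with $g$ as in Definition 1, and let $0<\varepsilon\le1$. Then $\{0,\ldots,H\}$ can be partitioned into at most $3000S^{10}/\varepsilon^2$ intervals, each with a period $L\le\mathcal L(S)$, such that*

$$\|V^k-V^{k'}-(k-k')g\|_\infty\le\varepsilon B$$

*whenever $k$ and $k'$ lie in the same interval and are congruent modulo its period. If the MDP is $\alpha$-lazy, there is such a partition into at most $750S^7/(\alpha\varepsilon^2)$ intervals, all of period one.*

We first bound the total variation, along residue classes, of a sequence that nearly follows a Markov chain. We then split the horizons into at most $S$ epochs. In each epoch, one Markov chain controls the values at all states where an optimal policy can spend much time.

### 3.1 Markov Chains

A *circulation* is a nonnegative $S\times S$ matrix $F$ with $\sum_yF(s,y)=\sum_yF(y,s)=:\nu(s)$ for all $s$. On the support of $\nu$, the matrix $W(s,y)=F(s,y)/\nu(s)$ is stochastic and has $\nu$ as an invariant measure. For $|z|<1$ put

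$$G_{sy}(z)=\sum_{m\ge0}W^m(s,y)z^m=(I-zW)^{-1}(s,y).$$

The next proof decomposes $F$ into cycles. Related uses of cycles to obtain sector bounds appear in Kellogg and Stephens (1978) and Mathieu (2006).

**Lemma 5** *For every circulation there are integers $1\le d(s)\le S$, indexed by the support of $\nu$, whose least common multiple is at most $\mathcal L(S)$ and which satisfy*

$$|(1-z^{d(s)})G_{ss}(z)|\le12S^5\qquad(|z|<1).$$

*If $F(s,s)>0$, then also $|(1-z)G_{ss}(z)|\le3S^2\nu(s)/F(s,s)$.*

**Proof** Repeatedly subtract from $F$ the largest possible multiple of a simple directed cycle in its support, counting loops as cycles. Each step removes an edge. So $F$ is a sum of at most $S^2$ distinct cycles $Z$ with weights $\lambda_Z>0$.

Go through these cycles in order of decreasing weight, and select a cycle if it shares no state with those already selected. The selected lengths sum to at most $S$, so their least common multiple is at most $\mathcal L(S)$.

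Fix $s$. The weights of the cycles through $s$ sum to $\nu(s)$, so one of them, $Z'$, has $\lambda_{Z'}\ge\nu(s)/S^2$. It shares a state $u$ with a selected cycle $Z''$ of weight at least $\lambda_{Z'}$, possibly $Z'$ itself. Let $d(s)$ be the length of $Z''$.

Fix $|z|<1$ and write $G=G_{ss}(z)$. We may assume $G\ne0$. Let $f(y)=G_{ys}(z)/G$. Then $f(s)=1$ and $f-zWf=\mathbf 1_s/G$. Multiplying by $\nu\bar f$ and summing over states gives

$$\sigma:=\frac{\nu(s)}G=\sum_{y,y'}F(y,y')\,\overline{f(y)}\,\big(f(y)-zf(y')\big).$$

On a cycle $Z=(y_0,\ldots,y_{d-1})$, expand $f(y_i)=d^{-1/2}\sum_{\zeta^d=1}\hat f_Z(\zeta)\zeta^i$. By Parseval's identity,

$$\sigma=\sum_Z\ \sum_{\zeta^{|Z|}=1}\lambda_Z|\hat f_Z(\zeta)|^2(1-z\zeta). \tag{4}$$

Since $|z\zeta|<1$, we have

$$|1-z\zeta|^2\le2\,\mathrm{Re}(1-z\zeta). \tag{5}$$

In particular, every term of (4) has nonnegative real part.

Distinct roots of unity of order at most $S$ are at distance at least $4/S^2$. So at most one of them, $\zeta_0$, satisfies $|1-z\zeta_0|<2/S^2$. For every other $\zeta$, (5) gives $|1-z\zeta|\le S^2\,\mathrm{Re}(1-z\zeta)$. The moduli of the terms of (4) with $\zeta\ne\zeta_0$ therefore sum to at most $S^2|\sigma|$.

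The terms with $\zeta=\zeta_0$ are nonnegative multiples of one complex number. Their moduli sum to the modulus of their sum, which is at most $(1+S^2)|\sigma|$. Thus the moduli of all terms sum to at most $3S^2|\sigma|$. When $\zeta^d=1$ we have $|1-z^d|\le d|1-z\zeta|$. It follows that for every cycle $Z$ of length $d$ in the decomposition, and every $y\in Z$,

$$\lambda_Z|f(y)|^2\,|1-z^d|\le3dS^2\,\nu(s)/|G|. \tag{6}$$

The loop at $s$ has weight $F(s,s)$, so (6) proves the second claim.

The first claim is immediate if $|G|\le8S^3$. Suppose $|G|>8S^3$, and write $Z'=(y_0,y_1,\ldots)$ with $y_0=s$ and $y_j=u$. By Parseval's identity, (4) and (5),

$$\sum_i|f(y_i)-zf(y_{i+1})|^2\le\frac{2|\sigma|}{\lambda_{Z'}}\le\frac{2S^2}{|G|}.$$

Now $1-z^jf(u)=\sum_{i<j}z^i\big(f(y_i)-zf(y_{i+1})\big)$. By the Cauchy–Schwarz inequality its modulus is at most $\sqrt{2S^3/|G|}\le1/2$. Hence $|f(u)|\ge1/2$. Applying (6) to $Z''$ and $u$ completes the proof. ■

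For vectors $x_0,\ldots,x_\ell\in\mathbb R^S$, define the *residuals* and the *defect* relative to $F$ by

$$\rho_m(s)=\nu(s)x_m(s)-\sum_yF(s,y)x_{m-1}(y),\qquad \mathcal D=\sum_s\nu(s)|x_0(s)|+\sum_{m=1}^\ell\sum_s|\rho_m(s)|.$$

**Lemma 6** *For every $s$ in the support of $\nu$, with $d(s)$ as in Lemma 5,*

$$\sum_{m=d(s)}^\ell|x_m(s)-x_{m-d(s)}(s)|\le\frac{120S^6\,\mathcal D}{\nu(s)}.$$

*If $F(s,s)>0$, then also $\sum_{m=1}^\ell|x_m(s)-x_{m-1}(s)|\le30S^3\mathcal D/F(s,s)$.*

**Proof** Restrict all vectors to the support of $\nu$. Let $e_0=x_0$, let $e_m=x_m-Wx_{m-1}$ for $m\ge1$, and put $E_y(z)=\sum_{m\le\ell}e_m(y)z^m$. Then $\sum_y\nu(y)\|E_y\|_1=\mathcal D$. For $m\le\ell$, the number $x_m(s)$ is the coefficient of $z^m$ in $X(z)=\sum_yG_{sy}(z)E_y(z)$.

Splitting a path at its last visit to $s$ gives $G_{sy}=G_{ss}\Gamma_y$. The $j$th coefficient of $\Gamma_y$ is the probability that the chain started at $s$ is at $y$ at time $j$ and avoids $s$ at times $1,\ldots,j$. So $\|\Gamma_y\|_1$ is the expected number of visits to $y$ in one excursion from $s$. This equals $\nu(y)/\nu(s)$ on the recurrent class of $s$, and zero elsewhere. Therefore

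$$\|(1-z^d)X\|_1\le\|(1-z^d)G_{ss}\|_1\,\frac{\mathcal D}{\nu(s)}.$$

By Cramer's rule, for $d\le S$ the function $(1-z^d)G_{ss}$ is a quotient of polynomials of degree at most $2S$. Lemmas 3 and 5 give both bounds. ■

### 3.2 From Markov Chains to MDPs

**Proof of Theorem 4** Scale the rewards so that $B=1$. The costs $c(s,a)=h(s)+g-r(s,a)-P_{s,a}h$ are nonnegative, and the vectors $x_k\in[0,1]^S$ of Definition 1 satisfy

$$x_k(s)=\max_a\{P_{s,a}x_{k-1}-c(s,a)\}. \tag{7}$$

The quantity to be bounded is $\|x_k-x_{k'}\|_\infty$.

*Runs.* Fix a maximizing action in (7) for each $k$ and $s$. A *run of length $w\ge1$* is the random path $s_0,a_0,\ldots,s_w$ obtained by choosing a state $s_0$ and a horizon $k\in[w,H]$, and following the optimal policy for that horizon for $w$ steps. For $t\le w$ and $t\le k'\le H$, iterating (7) gives

$$x_{k'}(s_0)\ge\mathbb E\Big[x_{k'-t}(s_t)-\sum_{i<t}c(s_i,a_i)\Big],$$

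with equality when $k'=k$. Hence every run has expected total cost at most one, and

$$x_k(s_0)-x_{k'}(s_0)\le\mathbb E\big[x_{k-t}(s_t)-x_{k'-t}(s_t)\big]. \tag{8}$$

*Epochs.* Say that a run of length $w$ *frequents* $s$ if

$$\frac1w\sum_{t<w}\mathbf P(s_t=s)\ge\frac{\varepsilon}{2S}.$$

Let $\ell(s)$ be the largest length of a run that frequents $s$. A run of length one frequents its starting state, and every run frequents some state. So the distinct values of $\ell(s)$ are $1\le\ell_1<\dots<\ell_J=H$, with $J\le S$. Put $\ell_0=0$. The *epochs* are the intervals $(\ell_{j-1},\ell_j]$.

Fix an epoch, and let

$$w=\ell_{j-1}+1,\qquad \ell=\ell_j,\qquad U=\{s:\ell(s)\ge\ell\}.$$

A run of length $w$ frequents only states of $U$. Let $k$ and $k'$ lie in the epoch, so that both are at least $w$. Average (8) over $t<w$. The states outside $U$ contribute at most $\varepsilon/2$. The same holds with $k$ and $k'$ exchanged, so

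$$\|x_k-x_{k'}\|_\infty\le\frac\varepsilon2+\frac1w\sum_{t<w}\sum_{s\in U}|x_{k-t}(s)-x_{k'-t}(s)|. \tag{9}$$

*A circulation for the epoch.* For each $u\in U$, take a run of length $N=\ell(u)\ge\ell$ that frequents $u$. Close its path with a jump from $s_N$ to $s_0$. Let $F_u(s,y)$ be the expected number of steps from $s$ to $y$ in the closed path, divided by $N$. This is a circulation of total mass at most two.

For $1\le m\le\ell$, (7) gives $x_m(s)-P_{s,a}x_{m-1}\ge-c(s,a)$ for every action. For the jump we have $x_m(s)-x_{m-1}(s_0)\ge-1$. So the $m$th residual at $s$, relative to $F_u$, is at least

$$-\frac1N\,\mathbb E\Big[\sum_{t<N}\mathbf 1\{s_t=s\}c(s_t,a_t)+\mathbf 1\{s_N=s\}\Big].$$

These lower bounds are nonpositive, and their sum over $s$ is at least $-2/N\ge-2/\ell$.

Now let $F=\frac1S\sum_{u\in U}F_u$. Its mass is at most two, and $\nu(u)\ge\varepsilon/(2S^2)$ for $u\in U$. The negative parts of its residuals, summed over all $s$ and $1\le m\le\ell$, total at most two. Since $F$ is a circulation, the residuals telescope:

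$$\sum_{m=1}^\ell\sum_s\rho_m(s)=\nu\cdot x_\ell-\nu\cdot x_0.$$

Therefore $\mathcal D\le\nu\cdot x_\ell+4\le6$.

*Cutting the epoch.* Take the integers $d(s)$ for this $F$, and let $L\le\mathcal L(S)$ be their least common multiple. Define

$$\Psi(k)=\sum_{s\in U}\sum_{m=d(s)}^k|x_m(s)-x_{m-d(s)}(s)|,\qquad \Phi(k)=\frac1w\sum_{t<w}\Psi(k-t).$$

The function $\Phi$ is nondecreasing on the epoch. By Lemma 6 it is at most $1440S^9/\varepsilon$ there. If $k<k'$ are congruent modulo $L$, we can telescope each term of (9) in steps of $d(s)$. This gives

$$\|x_k-x_{k'}\|_\infty\le\varepsilon/2+\Phi(k')-\Phi(k).$$

Cut the epoch according to the value of $\lfloor2\Phi(k)/\varepsilon\rfloor$. This yields at most $2880S^9/\varepsilon^2+1$ intervals with the required property. Summing over the epochs and adding the interval $\{0\}$ proves the first assertion.

If the MDP is $\alpha$-lazy, then $F(u,u)\ge\alpha\varepsilon/(2S^2)$ for $u\in U$. Take $d(s)=1$ and use the second bound of Lemma 6. Then $\Phi\le360S^6/(\alpha\varepsilon)$, and the same count proves the second assertion. ■

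**Remark 7** The proof does not use $V^0=0$, so it allows any terminal reward. It does use the fact that there is only one decision maker. Let $\tau$ permute cyclically all sets of $\lfloor S/2\rfloor$ states, and consider the game operator

$$(Tv)(s)=\max_{X:\,s\in\tau(X)}\ \min_{y\in X}v(y).$$

It maps $\mathbf 1_X$ to $\mathbf 1_{\tau(X)}$, so one orbit visits $\binom S{\lfloor S/2\rfloor}$ points of $\{0,1\}^S$. Periods of this length are known for monotone nonexpansive maps (Lemmens and Scheutzow, 2005). Thus Theorem 4 does not follow from monotonicity and nonexpansiveness alone.

## 4. Confidence Bounds and Action Selection

### 4.1 An Upper Bound on the Widths

**Theorem 8** *Suppose the MDP has range $B$ up to horizon $H\le\infty$. Let $0<\delta<1$, and use the widths*

$$\beta_k=B\Big(\sqrt{\Lambda_k/2}+17\sqrt{\ln(SA/\delta)}\Big)$$

*in (1). For any counts, with probability at least $1-\delta$,*

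$$\underline Q^k(s,a)\le Q^k(s,a)\le\overline Q^k(s,a)\qquad\text{for all }s,\ a\text{ and }1\le k\le H.$$

*In particular, no optimal action is eliminated at any of these horizons. If the MDP is $\alpha$-lazy, then $\Lambda_k$ may be replaced by $\min\{\Lambda_k,\ln(1/\alpha)\}$.*

We begin with a single state-action pair.

**Lemma 9** *Suppose the MDP has range $B$ up to horizon $H\le\infty$. Let $\hat P$ be the empirical distribution of $n$ samples from a distribution $P$ on the states. With probability at least $1-\delta$,*

$$\sup_{k\le H}|(\hat P-P)V^k|\le\frac B{\sqrt n}\Big(\sqrt{\Lambda_H/2}+8\sqrt{\ln(S/\delta)}\Big).$$

*In the $\alpha$-lazy case, $\Lambda_H$ may be replaced by $\min\{\Lambda_H,\ln(1/\alpha)\}$.*

**Proof** It suffices to treat finite $H$, since the case $H=\infty$ follows by taking a decreasing intersection of events. As $h=-x_0$, we have $(\hat P-P)V^k=(\hat P-P)(x_k-x_0)$.

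Apply Theorem 4 with $\varepsilon=S^{-1/2}$, and keep one $x_k$ from each residue class of each interval. This gives a nonrandom set $\mathcal N\subset[0,B]^S$ such that every $x_k$ is within $B/\sqrt S$ of a member. The set also has at most $H+1$ members. So $|\mathcal N|\le3000S^{11}e^{\Lambda_H}$, and likewise in the lazy case with the smaller exponent.

Apply (2) to all members of $\mathcal N$, to $x_0$, and to the $\ell_1$ norm, allowing failure probability $\delta/3$ for each of the three. Then for all $k\le H$,

$$\frac{\sqrt n}B|(\hat P-P)V^k|\le\sqrt{\frac{\Lambda_H+\ln(18000S^{11}/\delta)}2}+\sqrt{\frac{\ln(6/\delta)}2}+\sqrt{2\ln(6/\delta)}.$$

Since $S\ge2$, we have $\ln(18000S^{11}/\delta)\le26\ln(S/\delta)$ and $\ln(6/\delta)\le3\ln(S/\delta)$. The claim follows. ■

**Proof of Theorem 8** For every pair $(s,a)$, apply Lemma 9 at horizon $H$ and at the horizons $\min\{2^j,H\}$ for $0\le j\le S$. Allow failure probability $\delta/(SA(S+2))$ each time. Note that $\ln(S^2(S+2)A/\delta)\le4\ln(SA/\delta)$.

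For each $k\le H$, one of these horizons $H'$ satisfies $H'\ge k$ and $\Lambda_{H'}\le\Lambda_k+\ln2$. Indeed, if $k\le2^S$ we can take $H'\le2k$, and otherwise $\Lambda_k=\Lambda_H$. So with probability at least $1-\delta$,

$$|(\hat P_{s,a}-P_{s,a})V^{k-1}|\le\frac{\beta_k}{\sqrt{n(s,a)}}\qquad\text{for all }s,\ a\text{ and }1\le k\le H.$$

We finish with the induction of Even-Dar et al. (2006). If $\overline V^{k-1}\ge V^{k-1}$, then

$$\overline Q^k(s,a)\ge r(s,a)+\hat P_{s,a}V^{k-1}+\frac{\beta_k}{\sqrt{n(s,a)}}\ge Q^k(s,a),$$

and so $\overline V^k\ge V^k$. The lower estimate and the lazy case are handled in the same way. ■

**Remark 10** Along a trajectory, the successive next states observed at a pair can be read from a fixed i.i.d. sequence. A union bound over $n$ therefore makes Theorem 8 valid at all times under any exploration rule, provided a pair with count $n$ uses $\delta/(n(n+1))$ in place of $\delta$.

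### 4.2 A Matching Lower Bound

**Theorem 11** *For every $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let $S$ and $H\le\infty$ satisfy $\Lambda_H\ge C_\eta$, and let $A\ge1$ and $B>0$. There is an MDP with $S$ states, $A$ actions, rewards in $[0,2B]$ and range $B$ up to horizon $\infty$, and there are finite counts $n(s,a)$, such that if*

$$\beta_k\le(1-\eta)B\sqrt{\Lambda_H/2}\qquad\text{for all }k\le H,$$

*then with probability at least $1-\eta$ we have $\underline V^k(s)>V^k(s)$ for some $s$ and some $k\le H$.*

By scaling we take $B=2$. We use rewards in $[-2,2]$, since adding a constant to all rewards affects none of the claims.

*The clock MDP.* Let $\mathcal P$ be the set of odd primes up to some $y$, and put

$$L=\prod_{p\in\mathcal P}p,\qquad \vartheta=\ln L,\qquad w_p=\frac{\ln p}\vartheta .$$

The *clock states* are the pairs $(p,i)$ with $p\in\mathcal P$ and $i\in\mathbb Z_p$. For an integer $j$, let $\chi_j(p,i)\in\{-1,0,1\}$ be the Legendre symbol of $i+j$ modulo $p$. Every action at $(p,i)$ leads to $(p,i+1)$ and earns $\chi_1(p,i)-\chi_0(p,i)$. Hence

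$$V^k=\chi_k-\chi_0\quad\text{on the clock states.} \tag{10}$$

All other states are *entry states*, and their actions lead to clock states. The equation $Th=h$ is solved by $h=-\chi_0$ on the clock states and

$$h(s)=\max_a\{r(s,a)-P_{s,a}\chi_0\}$$

on the entry states. In both uses below these values lie in $[-1,1]$. So the MDP has range $2$ by Lemma 2(i).

Let $\mu(p,i)=w_p/p$, a distribution on the clock states. We use the standard character sums

$$\sum_{i\in\mathbb Z_p}\chi_j(p,i)=0,\qquad \frac1p\sum_{i\in\mathbb Z_p}\chi_j(p,i)\chi_k(p,i)=\mathbf 1\{p\mid j-k\}-\frac1p. \tag{11}$$

**Proof of Theorem 11** Asymptotic notation refers to $\Lambda_H\to\infty$. Let $y$ be the largest prime for which $L\le H$ and $\sum_{p\in\mathcal P}p\le S-1$. Then $y\to\infty$, and including the next prime violates one of the two conditions. By (3), the first violation gives $\vartheta\ge(1-o(1))\ln H$, and the second gives $\vartheta\ge(1-o(1))\sqrt{S\ln S}$. In either case $\vartheta\ge(1-o(1))\Lambda_H$.

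Give every action at an entry state reward zero and transition vector $\mu$. By (10) and (11), the entry states have value zero at every horizon. Let the counts be $n$ at entry states and $n^2$ at clock states.

Increasing a width can only decrease the lower estimates. So we may assume that all widths equal $\beta=(1-\eta)\sqrt{2\Lambda_H}$. The clocks are deterministic, and therefore $\underline V^k=V^k-k\beta/n$ on them. Fix an entry state $s$ and one of its empirical transition vectors $\hat P$. Then

$$\sqrt n\max_{1\le k\le L}\underline V^k(s)\ge Y_n-\beta-\frac{L\beta}{\sqrt n},\qquad Y_n:=\max_{0\le k<L}\sqrt n\,\hat P(\chi_k-\chi_0). \tag{12}$$

Consider the variables $\sqrt n\sum_i\hat P(p,i)\chi_j(p,i)$ for $p\in\mathcal P$ and $j\in\mathbb Z_p$. By (11) they are centred, with covariances

$$\mathbf 1\{p=p'\}\,w_p\big(\mathbf 1\{j=j'\}-1/p\big).$$

As $n\to\infty$ they converge jointly in distribution to $\sqrt{w_p}\,(\xi_{p,j}-\bar\xi_p)$. Here the $\xi_{p,j}$ are independent standard Gaussians, and $\bar\xi_p$ is their average over $j$. By the Chinese remainder theorem, $k$ runs through all combinations of residues. So $Y_n$ converges in distribution to

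$$Y=\sum_{p\in\mathcal P}\sqrt{w_p}\,\Big(\max_j\xi_{p,j}-\xi_{p,0}\Big).$$

The maximum of $p$ independent standard Gaussians has variance at most one, and its mean is asymptotic to $\sqrt{2\ln p}$ as $p\to\infty$. Hence $\mathrm{Var}(Y)\le4$, and

$$\mathbb EY=(1+o(1))\sum_{p\in\mathcal P}\sqrt{2w_p\ln p}=(1+o(1))\sqrt{2\vartheta}.$$

Thus $\mathbb EY-\beta\to\infty$. By Chebyshev's inequality, $\mathbf P(Y>\beta+1)\ge1-\eta/2$ once $\Lambda_H$ is large enough. Finally choose $n$ so large that $\mathbf P(Y_n>\beta+1)\ge1-\eta$ and $L\beta\le\sqrt n$. The theorem follows from (12). ■

Combining Theorems 8 and 11 gives the exact asymptotic cost of unbounded horizons.

**Corollary 12** *Fix $A$ and $0<\delta<1$. Consider constant widths $\beta_k=\beta$ that give $\underline V^k\le V^k\le\overline V^k$ for all $k$ with probability at least $1-\delta$, for all counts and all MDPs with $S$ states, $A$ actions and range $B$ up to horizon $\infty$. As $S\to\infty$, the infimum of these widths is*

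$$(1+o(1))\,\frac B{\sqrt2}\,(S\ln S)^{1/4}.$$

The lower bound has two restrictions. It uses pairs sampled far more often than others, so that their confidence terms do not accumulate enough to hide the error at the entry state. It also uses rewards of the same order as $B$. We make no claim of optimality for equal counts, or when the rewards are much smaller than $B$.

### 4.3 Sample Complexity of Action Selection

Theorem 11 concerns the recursion (1). We now show that the same quantity limits every algorithm, in a problem where errors cannot accumulate along a trajectory.

In the *entry problem* the states are divided into entry states and core states, and every transition leads to the core. The rewards and the transitions of the core states are known. The transitions of the entry states are unknown and may be sampled adaptively. The MDP is promised to have range $B$ up to horizon $H\le\infty$.

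An algorithm is *$(\varepsilon,\delta)$-PAC* if, with probability at least $1-\delta$, it returns actions $\pi_k(s)$ such that

$$Q^k(s,\pi_k(s))\ge V^k(s)-\varepsilon\qquad\text{for all entry states }s\text{ and all }1\le k\le H.$$

Each entry state is thus a bandit whose arms must be compared once for each horizon. Sample complexity means the largest number of samples on any execution.

**Theorem 13** *There are absolute constants $c,C>0$ such that the following hold for $0<\varepsilon\le B/10$ and $0<\delta\le1/2$.*

*(i) The entry problem has an $(\varepsilon,\delta)$-PAC algorithm with sample complexity at most*

$$C\,\frac{SAB^2}{\varepsilon^2}\big(\Lambda_H+\ln(SA/\delta)\big).$$

*(ii) If $\Lambda_H\ge C$ and $2\le A\le e^{\Lambda_H/12}$, then every $(\varepsilon,\delta)$-PAC algorithm has sample complexity at least $c\,SAB^2\Lambda_H/\varepsilon^2$.*

In particular, for $H=\infty$ and large $S$, with $A\ge2$ and with $A$ and $1/\delta$ polynomial in $S$, the optimal sample complexity is $\Theta\big(S^{3/2}\sqrt{\ln S}\,AB^2/\varepsilon^2\big)$.

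**Proof** (i) The values $V^k$ on the core are known. Let

$$\beta=B\Big(\sqrt{\Lambda_H/2}+8\sqrt{\ln(S^2A/\delta)}\Big).$$

Sample each unknown pair $\lceil4\beta^2/\varepsilon^2\rceil$ times, and let $\pi_k(s)$ maximize $r(s,a)+\hat P_{s,a}V^{k-1}$. By Lemma 9 and a union bound, all these estimates are within $\varepsilon/2$ of $Q^k(s,a)$ with probability at least $1-\delta$.

(ii) Scale so that $B=2$, and put $\theta=5\varepsilon\le1$. Use the clock MDP with the largest $y$ for which $\sum_{p\in\mathcal P}p\le S/2$. There are $S'\ge S/2$ entry states. By (3), $\vartheta\ge(1-o(1))\sqrt{(S\ln S)/2}$. Let

$$K=\big\lfloor\min\{H-1,L^{1/4}\}\big\rfloor,\qquad K'=\lfloor K/A\rfloor.$$

If $C$ is large enough, then $\ln K\ge\Lambda_H/6$ and $\ln K'\ge\Lambda_H/13$.

For $1\le j\le K$ let $\mu_j=\mu\cdot(1+\theta\chi_j)$, which is a probability vector by (11). For an integer $j$ let $\kappa(j)=\sum_{p\in\mathcal P:\,p\mid j}w_p$. Then $\kappa(0)=1$, and

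$$0\le\kappa(j)\le\frac{\ln|j|}\vartheta\le\frac14\qquad(1\le|j|\le K).$$

This is the distance property of Chinese remainder codes (see Goldreich et al., 2000). By (10) and (11), for $1\le j,k\le K$,

$$\mu_jV^k=\theta\big(\kappa(j-k)-\kappa(j)\big)\quad\begin{cases}\ \ge3\theta/4&\text{if }k=j,\\ \ \le\theta/4&\text{if }k\ne j.\end{cases} \tag{13}$$

Choose disjoint sets $I_1,\ldots,I_{A-1}\subset\{1,\ldots,K\}$, each of size $K'$. At an entry state $s$, action $A$ has reward $\theta/2$ and transition vector $\mu$, so its value is $\theta/2$ at every horizon. Each action $a<A$ has reward zero and transition vector $\mu_{j(s,a)}$. The indices $j(s,a)\in I_a$ are independent and uniformly distributed.

Let $k\in I_a$. Since $\varepsilon<\theta/4$, (13) shows that exactly one action is $\varepsilon$-optimal at state $s$ and horizon $k+1$. It is $a$ if $k=j(s,a)$, and $A$ otherwise. A correct output therefore determines every $j(s,a)$.

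Suppose the algorithm takes at most $N$ samples. We have

$$\mathrm{KL}(\mu_j\,\|\,\mu)\le\theta^2\mu(\chi_j^2)\le\theta^2.$$

Compare the transcript with the one obtained when all unknown transition vectors equal $\mu$. By the chain rule, the divergence between the two is at most $N\theta^2$ for every choice of the indices. So the mutual information between the indices and the transcript is at most $N\theta^2$. Fano's inequality gives

$$N\theta^2\ge\tfrac12S'(A-1)\ln K'-\ln2\ge\frac{SA\Lambda_H}{104}-\ln2.$$

In the original units $\theta=10\varepsilon/B$, which proves (ii). ■

## 5. Future Directions

We have not tried to minimize the number of intervals in Theorem 4, since only its logarithm enters the widths. Its true order would measure how complicated the transient of value iteration can be. A second question is the optimal width when $B$ is much larger than the individual rewards, so that oscillations of full amplitude need long cycles. Finally, Lemma 9 concerns the values of the true model. We do not know whether a similar bound holds for the values of the empirical model, which depend on the samples.
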